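# Multi-Batch Splitting Is Asymptotically Minimax among Black-Box Classifier Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier two-sample test can reuse its data in many ways: it can cross-validate, retrain on permuted labels, or train on synthetic points. We determine, to first order, how much evidence such schemes can guarantee. The data are i.i.d. with balanced labels, the learner is a black box, and the test must be valid for every learner. Performance is measured in the worst case over distributions and learners with a given monotone learning curve.

We show that only the set of training sizes matters. Up to a factor $1-3\varepsilon$ and an explicit additive squared-logarithmic term, no procedure guarantees smaller regret in log-evidence than the multi-batch e-value of Pandeva et al. trained at the same sizes. For learners that attain their curve with high probability, this gives the optimal sample size for every number of trainings as the level tends to zero. We also find the asymptotic price of limited retraining. With $b\log N$ trainings on average for $N$ observations, the best regret ratio to continual retraining, in the worst case over curves, tends to $b(e^{1/b}-1)$. An anytime-valid test that does not know the curve attains it.

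## 1 Introduction

The two-sample problem asks whether two populations have the same distribution. Let a fair coin $Y$ select the population from which a point $X$ is drawn. Given i.i.d. copies of $(X,Y)$, the problem becomes

$$H_0:\ X\perp\!\!\!\perp Y\qquad\text{vs.}\qquad H_{\mathsf A}:\ X\not\perp\!\!\!\perp Y .$$

For complex data, one usually trains a classifier and checks whether it predicts $Y$ better than chance. Training consumes both data and computation, so the design of the test matters.

Pandeva, Bakker, Naesseth and Forré (2024) divide the sample into $M$ batches, score each batch with a classifier fitted to the earlier ones, and multiply the scores. They find empirically that this improves on a single split. They leave the theoretical trade-off between batch size and computation open.

Their design looks wasteful, because early points are scored by poorly trained classifiers. Cross-validation scores every point with a classifier that has seen most of the data. We therefore ask a broader question: among *all* valid ways of calling a learner under a training budget, which guarantees the most evidence?

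**Related work.** Single-split classifier tests are studied by Lopez-Paz and Oquab (2017) and Kim et al. (2021). Gerber et al. (2023) prove that they are minimax optimal, or nearly so, for several distribution classes, using purpose-built classifiers. Sequential predictive tests are due to Lhéritier and Cazals (2018), Pandeva et al. (2024) and Podkopaev and Ramdas (2023). Ramdas (2026) attains the optimal asymptotic growth rate for every fixed pair of distributions. These results do not determine how a given learner is best used at a given sample size.

Other ways of reusing data include permutation tests with retraining (Ojala and Garriga, 2010) and cross-fitting (Wasserman et al., 2020). Averaging an e-value over data orderings can only increase its expected logarithm (de Roos et al., 2025). Our lower bound limits the worst-case benefit of all these methods.

The closest lower bounds are those of Kim and Barber (2023) and Luo and Barber (2024), whose black-box viewpoint we adopt. They concern tests of an algorithm's stability or risk.

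Scoring each point from its predecessors is Dawid's (1984) prequential method. For a Bayes predictor, it is classical that cumulative regret is the area under the excess-risk curve (Haussler and Opper, 1997). We need arbitrary curves and limited access to the predictor. Our construction borrows the layering idea of priority encoding (Albanese et al., 1996).

Grids like those in Section 4.1 occur in batched bandits (Perchet et al., 2016). There the rules force the player to commit in advance, whereas our tests may inspect all the data first. The randomly shifted geometric grid of Section 4.2 is a standard tool in online algorithms (Chrobak and Kenyon-Mathieu, 2006).

**Contributions.** All results concern balanced labels and the worst case over a learning curve.

1. We bound the evidence of every valid black-box procedure, including adaptive and sequential ones, by a staircase sum of the learning curve at its training sizes, plus an explicit error (Theorem 3.1). The $M$-split e-variable attains the staircase sum.
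2. For learners that attain their curve with high probability, we determine the optimal sample size with $B$ trainings as $\alpha\to0$. The result is uniform over $B$ and over curves bounded by $1/3$ (Theorem 3.4).
3. For power-law curves and fixed $B$, we compute the asymptotic minimax regret, including its constant (Corollary 4.1).
4. We give one anytime-valid schedule whose worst-case regret ratio is asymptotically optimal for a logarithmic number of trainings (Theorem 4.2).

## 2 Black-Box Testing with E-Variables

This section defines the competing procedures and recalls the $M$-split construction. Proofs are in Appendix A.

### 2.1 Notation

Logarithms are natural. The observations $Z_n=(X_n,Y_n)$ are i.i.d. from a law $P$ on $\mathcal X\times\{0,1\}$ with $P(Y=1)=1/2$. We write $Z^t=(Z_1,\dots,Z_t)$. The null $\mathcal H_0$ consists of those laws under which $X$ and $Y$ are independent. We take $\mathcal X=\mathbb N$ to avoid measurability issues. The distributions in our lower bound have finite support, so they embed in any infinite feature space.

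A *classifier* is a conditional distribution $f(y|x)$. Its *gain* is

$$\gamma_P(f)=\mathbb E_P\log\big(2f(Y|X)\big),$$

which is at most the mutual information $I(X;Y)$. A *learner* $A$ maps finite sequences of labelled points to classifiers.

A *learning curve* is a nondecreasing function $g:\{0,1,\dots\}\to[0,\log 2)$ with $g(0)=0$. Fix a horizon $N$. The pair $(P,A)$

- *follows $g$ in mean* if $\mathbb E\,\gamma_P(A(Z^t))\ge g(t)$ for $1\le t\le N$;
- *follows $g$ with confidence $1-\varepsilon$* if, with probability at least $1-\varepsilon$, $\gamma_P(A(Z^t))\ge g(t)$ for all $1\le t\le N$.

For $g(N)<I\le\log2$, let $\mathcal C_N(I,g)$ be the set of pairs that follow $g$ in mean and have $I(X;Y)=I$. Then $r(t):=I-g(t)$ bounds the expected excess log-loss after $t$ training points.

### 2.2 Black-Box E-Variables

**Definition 2.1.** A *black-box procedure* with horizon $N$ has an independent random seed. At each step it does one of the following:

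1. read the next observation, up to $N$ in total;
2. submit any finite sequence of labelled points to the learner and receive the entire classifier;
3. halt with an output $E\in[0,\infty)$.

Each choice is a measurable function of the seed and of everything received so far. The procedure always halts. We write $\tau$ for the number of observations read and $\mathcal T$ for the set of sizes of the submitted sequences.

The procedure is *valid* if $\mathbb E_P[E]\le1$ for every $P\in\mathcal H_0$ and every learner. It is *fixed-sample* if $\tau=N$. In that case its *regret* is $N\,I(X;Y)-\mathbb E\log E$.

A level-$\alpha$ test is the special case $E=\mathbf 1\{\text{reject}\}/\alpha$. Training sets may overlap, contain invented points or labels, and depend on earlier classifiers. Computation outside the learner is unrestricted.

### 2.3 The $M$-Split E-Variable

For a set $\mathcal T$ of training sizes, let $\lfloor m\rfloor_{\mathcal T}$ be the largest element of $\mathcal T\cup\{0\}$ not exceeding $m$. Put $f_0\equiv1/2$ and $f_t=A(Z^t)$ for $t\ge1$. The *$M$-split e-variable* with batch boundaries $\mathcal T$ is

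$$E_{\mathcal T,n}=\prod_{m=0}^{n-1}2f_{\lfloor m\rfloor_{\mathcal T}}(Y_{m+1}|X_{m+1}).$$

Define the *staircase evidence* and the *staircase regret* by

$$R(\mathcal T,n)=\sum_{m=0}^{n-1}g(\lfloor m\rfloor_{\mathcal T}),\qquad D(\mathcal T,n)=\sum_{m=0}^{n-1}r(\lfloor m\rfloor_{\mathcal T})=nI-R(\mathcal T,n).$$

**Proposition 2.2.** For fixed $\mathcal T$, the process $(E_{\mathcal T,n})_n$ is a nonnegative martingale with mean one under $\mathcal H_0$. On $\mathcal C_N(I,g)$, the regret of $E_{\mathcal T,N}$ is at most $D(\mathcal T,N)$.

This is the construction of Pandeva et al. with the label probability known. They refit that probability in each batch. Their null is larger than ours, so our lower bounds apply to it as well. On balanced data, refitting costs at most one nat per batch. Indeed, for a batch of size $n$ with label frequency $\hat q$,

$$n\,\mathbb E\,\mathrm{KL}(\hat q\,\|\,\tfrac12)\le n\,\mathbb E(2\hat q-1)^2=1 .$$

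## 3 Optimality of the $M$-Split Test

Pandeva et al. bound the expected logarithm of their statistic by $N\,I(X;Y)$. We now identify how far below this value a black-box procedure must fall in the worst case.

### 3.1 Expected Log Growth

**Theorem 3.1.** Let $g$ be a learning curve, let $g(N)<I\le\log2$, and let $0<\varepsilon\le1/4$. Put

$$\Delta=\frac{3}{\varepsilon^2}\log^2\!\Big(\frac{eI}{\varepsilon\,r(N)}\Big).$$

There is a finite family of pairs $(P_\theta,A_\theta)\in\mathcal C_N(I,g)$, each of which also follows $g$ with confidence $1-\varepsilon$, with the following property. If $\theta$ is drawn uniformly, every valid black-box procedure with horizon $N$ satisfies

$$\mathbb E[\tau I-\log E]\ \ge\ (1-3\varepsilon)\,\mathbb E\,D(\mathcal T,\tau)-\Delta \tag{1}$$

and

$$\mathbb P\big(\log E\le R(\mathcal T,\tau)+4\varepsilon\tau I+\Delta\big)\ \ge\ 1-3\varepsilon . \tag{2}$$

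The procedure may know the whole family, including the common distribution of $X$. Only $\theta$ is hidden. The learners are deterministic and ignore the order of their input.

The bounds do not involve the number of calls at each size. Consider cross-validation with equal folds, followed by any number of permutation retrainings. This uses one training size. Up to the stated errors, it guarantees no more evidence than a single one of its folds.

The idea of the proof is as follows. The learner holds a correct, hidden parameter vector. Given $t$ points, it discards almost as many coordinates as $t$ genuine points can determine, and refits them. Its predictions are accurate. However, the refitted coordinates can absorb about $t$ observations' worth of label information under the null too, whichever points were submitted. Parts of the model are switched on at different training sizes, which produces the prescribed curve.

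A *budget* is a nonempty family $\mathfrak B$ of finite sets of sizes that is closed under taking subsets. Examples are $|\mathcal T|\le B$ and $\sum_{t\in\mathcal T}t\le C$. Let $V_N(\mathfrak B)$ be the minimax regret over $\mathcal C_N(I,g)$ among valid fixed-sample procedures that always have $\mathcal T\in\mathfrak B$.

**Corollary 3.2.** Let $D^*=\min_{\mathcal T\in\mathfrak B}D(\mathcal T,N)$. Under the assumptions of Theorem 3.1,

$$(1-3\varepsilon)D^*-\Delta\ \le\ V_N(\mathfrak B)\ \le\ D^*.$$

Hence $V_N(\mathfrak B)/D^*\to1$ along any sequence of problems with $D^*/\log^2(eI/r(N))\to\infty$.

The upper bound trains once at each size. The corollary therefore also holds when repeated calls are charged separately.

**Remark 3.3 (Compression).** Suppose a black-box encoder produces a prefix code for the labels given the features. By Kraft's inequality, $E=2^{N-\text{length}}$ is valid. On some pair in $\mathcal C_N(I,g)$, the expected length in nats is therefore at least

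$$N\,H(Y|X)+(1-3\varepsilon)\,\mathbb E\,D(\mathcal T,N)-\Delta .$$

Blockwise prequential coding, as used for neural networks by Blier and Ollivier (2018), is thus optimal in the same sense for balanced binary labels.

### 3.2 Sample Size

For $B\in\{1,2,\dots,\infty\}$, let

$$R_B(n)=\max_{|\mathcal T|\le B}R(\mathcal T,n),\qquad n_B=\max\{n:R_B(n)\le\log(1/\alpha)\}.$$

As in Pandeva et al., we allow the $M$-split test to mix its classifiers with the null. With mixing weight $\varepsilon$, each factor $z$ of $E_{\mathcal T,N}$ becomes $\varepsilon+(1-\varepsilon)z$. The test rejects when the product is at least $1/\alpha$.

**Theorem 3.4.** Let $0<\delta\le1/2$ and $\varepsilon=\delta^2/16$. There is an $\alpha_0>0$, depending only on $\delta$, such that the following holds for all $\alpha\le\alpha_0$, all $B$, and all learning curves $g\le1/3$ that are not identically zero.

1. If $N\ge(1+\delta)n_B$, an $M$-split test with at most $B$ trainings and mixing weight $\varepsilon$ has level $\alpha$. It has power at least $1-\delta$ against every pair that follows $g$ with confidence $1-\varepsilon$.
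2. If $1\le N\le(1-\delta)n_B$, every level-$\alpha$ black-box test with horizon $N$ and $|\mathcal T|\le B$ has power at most $\delta$ against some such pair.

Because $\alpha_0$ does not depend on $g$, the theorem covers arbitrarily weak signals.

## 4 Batch Size and Computational Cost

By Corollary 3.2, the trade-off between computation and evidence reduces to optimizing a staircase. We do this first for known power-law curves and then without knowledge of the curve.

### 4.1 Power-Law Learning Curves

**Corollary 4.1.** Fix $0<I\le\log2$ and $0<a\le1$, and let $r(t)=It^{-a}$ for $t\ge1$. Put $W=1+a+\dots+a^B$ and $w_j=a^{B-j}/W$. For fixed $B$, as $N\to\infty$, the minimax regret with $B$ trainings is

$$(1+o(1))\;I\,\Big(\prod_{j=0}^Bw_j^{-w_j}\Big)\,N^{1/W}.$$

If $a<1$ and $B$ may depend on $N$, the minimax regret is $O(N^{1-a})$ if and only if

$$B\ge\frac{\log\log N}{\log(1/a)}-O(1).$$

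For $a=1/2$, one, two and three trainings give regret of order $N^{2/3}$, $N^{4/7}$ and $N^{8/15}$. In contrast, a fixed number of equal batches has linear regret, because the first batch is never scored.

### 4.2 Unknown Learning Curves

Retraining after every observation guarantees regret at most $D_\infty(N)=\sum_{t<N}r(t)$. We use this as the benchmark. For $b>0$, draw $\omega$ uniformly from $[0,1)$ and set

$$\mathcal T_b=\big\{\lfloor e^{(j+\omega)/b}\rfloor:j=0,1,\dots\big\},\qquad \rho(b)=b\,(e^{1/b}-1).$$

**Theorem 4.2.** Fix $b>0$ and $0<I\le\log 2$.

1. The process $(E_{\mathcal T_b,n})_n$ is a nonnegative martingale with mean one under $\mathcal H_0$. For every $N$, computing its first $N$ values takes at most $b\log N$ trainings, of total size at most $bN$, both in expectation. Its regret is at most $\rho(b)D_\infty(N)$ on every class $\mathcal C_N(I,g)$.
2. There are curves $g_N$ for which every valid fixed-sample procedure with $\mathbb E|\mathcal T|\le b\log N$ throughout $\mathcal C_N(I,g_N)$ has worst-case regret at least $(\rho(b)-o(1))D_\infty(N)$ on that class, as $N\to\infty$.
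3. Statement 2 also holds with the budget $\mathbb E\sum_{t\in\mathcal T}t\le bN$ and with $(b+1)\log(1+1/b)$ in place of $\rho(b)$.

The constant $\rho(b)$ is therefore exact when trainings are counted. When training examples are counted, the upper and lower constants are both $1+1/(2b)+O(b^{-2})$ for large $b$.

For example, take $b=5$. Processing $5N$ training examples on average raises the regret guarantee by less than $11\%$, for every curve. No black-box procedure with that budget can bring the worst-case increase below $9\%$ asymptotically.

## 5 Discussion

When a learning curve is all that is known about a learner, ordered multi-batch splitting is minimax to first order in the regimes above. Additional computation should be spent on new training sizes, and Section 4 says which ones.

**Scope.** The lower bounds are worst-case statements, and the hard family depends on $N$. Cross-validation can do better for particular learners. The error terms are too large to rank tests precisely at a fixed level such as $0.05$. The exact constant in the setting of Theorem 4.2(3) remains open.

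**Online learning.** The cost $\sum_{t\in\mathcal T}t$ describes training from scratch. For an incremental learner, $\mathcal T$ records the total training sizes at which classifiers are extracted. Corollary 3.2 then applies to any budget on these checkpoints.

## References

- A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan (1996). Priority encoding transmission. *IEEE Transactions on Information Theory* 42.
- L. Blier and Y. Ollivier (2018). The description length of deep learning models. *NeurIPS*.
- M. Chrobak and C. Kenyon-Mathieu (2006). Competitiveness via doubling. *SIGACT News* 37.
- A. P. Dawid (1984). Statistical theory: the prequential approach. *Journal of the Royal Statistical Society A* 147.
- D. de Roos, B. Chugg, P. Grünwald and A. Ramdas (2025). Rao-Blackwellized e-variables. arXiv:2512.16759.
- P. R. Gerber, Y. Han and Y. Polyanskiy (2023). Minimax optimal testing by classification. arXiv:2306.11085.
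- D. Haussler and M. Opper (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics* 25.
- B. Kim and R. F. Barber (2023). Black-box tests for algorithmic stability. *Information and Inference* 12.
- I. Kim, A. Ramdas, A. Singh and L. Wasserman (2021). Classification accuracy as a proxy for two-sample testing. *Annals of Statistics* 49.
- A. Lhéritier and F. Cazals (2018). A sequential non-parametric multivariate two-sample test. *IEEE Transactions on Information Theory* 64.
- D. Lopez-Paz and M. Oquab (2017). Revisiting classifier two-sample tests. *ICLR*.
- Y. Luo and R. F. Barber (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
- M. Ojala and G. C. Garriga (2010). Permutation tests for studying classifier performance. *Journal of Machine Learning Research* 11.
- T. Pandeva, T. Bakker, C. A. Naesseth and P. Forré (2024). E-valuating classifier two-sample tests. *Transactions on Machine Learning Research*. arXiv:2210.13027.
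- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. *Annals of Statistics* 44.
- A. Podkopaev and A. Ramdas (2023). Sequential predictive two-sample and independence testing. *NeurIPS*.
- A. Ramdas (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.
- L. Wasserman, A. Ramdas and S. Balakrishnan (2020). Universal inference. *Proceedings of the National Academy of Sciences* 117.

## A Proofs

**Proof of Proposition 2.2.** Under $\mathcal H_0$, the label $Y_{m+1}$ is a fair coin given $Z^m$ and $X_{m+1}$. Each factor thus has conditional mean one. On $\mathcal C_N(I,g)$, the expected logarithm of the factor indexed by $m$ is $\mathbb E\,\gamma_P(f_{\lfloor m\rfloor_{\mathcal T}})\ge g(\lfloor m\rfloor_{\mathcal T})$. Summing over $m$ gives the claim. ∎

### A.1 Proof of Theorem 3.1

**Layers.** Put $c=1-\varepsilon$. For $0\le t\le N$, let $j(t)$ be the least integer with $c^{j(t)}I\le c\,r(t)$. Then $j(t)\ge1$, and $j$ is nondecreasing. Let $U=j(N)+1$ and define probabilities

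$$p_0=1-\frac I{\log2},\qquad p_u=\frac{(c^{u-1}-c^u)I}{\log2}\quad(1\le u<U),\qquad p_U=\frac{c^{U-1}I}{\log2}.$$

Call layer $u$ *active at size $t$* if $1\le u\le j(t)$. The minimality of $j(t)$ gives

$$c^2r(t)\ \le\ c^{j(t)}I=(\log2)\sum_{u>j(t)}p_u\ \le\ c\,r(t). \tag{3}$$

For $1\le u\le U$ and $0\le t\le N$, set

$$\ell=\log\frac{2UI}{\varepsilon^3r(N)},\qquad d_u(t)=\max\big\{0,\lfloor c\,t\,p_u-\ell/\varepsilon\rfloor\big\}.$$

We record a bound on these constants. Write $L=\log(I/r(N))$ and $\Lambda=1+L+\log(1/\varepsilon)$, so that $\Delta=3\Lambda^2/\varepsilon^2$. We have

$$U\le3+L/\varepsilon\le(1+L)/\varepsilon,\qquad \ell\le\log2+2L+4\log(1/\varepsilon)\le4\Lambda-3 .$$

Consequently

$$\Delta_0:=U\Big(\frac\ell\varepsilon+1\Big)\log2\ \le\ \frac{(4\Lambda^2-2\Lambda)\log2}{\varepsilon^2}\ \le\ \Delta-\frac\Lambda{\varepsilon^2}. \tag{4}$$

**Distributions.** The parameter is $\theta=(\theta_1,\dots,\theta_U)$ with $\theta_u\in\mathbb F_2^{d_u(N)}$. To sample from $P_\theta$, draw a layer $u$ with probability $p_u$.

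- If $u=0$, then $X$ is a fixed dummy point and $Y$ is a fair coin.
- If $u\ge1$, draw $v\in\mathbb F_2^{d_u(N)}$ and $\sigma\in\mathbb F_2$ uniformly and independently. Set $X=(u,v,\sigma)$ and $Y=\langle\theta_u,v\rangle+\sigma$.

We identify this finite feature set with a subset of $\mathcal X$. The label is fair, and $I(X;Y)=(1-p_0)\log2=I$. The law of $X$ does not depend on $\theta$. Let $P_{\mathrm{null}}\in\mathcal H_0$ have this feature law and an independent fair label.

**Learners.** Given a training sequence of size $t\le N$, the learner $A_\theta$ treats each layer $u$ that is active at size $t$ separately. It considers the following linear system in $\vartheta\in\mathbb F_2^{d_u(N)}$:

$$\vartheta_i=\theta_{u,i}\ \text{ for } i>d_u(t),\qquad \langle\vartheta,v\rangle+\sigma=y\ \text{ for every training point }((u,v,\sigma),y).$$

If there is exactly one solution, the classifier predicts $\langle\vartheta,v\rangle+\sigma$ with probability one on layer $u$. At all other points it predicts $1/2$.

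Longer training sequences are handled with the parameters of size $N$. From now on we identify all sizes above $N$ with $N$, which does not change $D(\mathcal T,\tau)$.

**Ranks.** Let $n_u(t)$ count the layer-$u$ points among $X_1,\dots,X_t$, and let $n_*(t)=\sum_{u\ge1}n_u(t)$. Let $G_u(t,d)$ be the $n_u(t)\times d$ binary matrix whose rows are the first $d$ coordinates of their vectors $v$. Define

$$\nu_u=\max_{0\le t\le N}\big\{d_u(t)-\operatorname{rank}G_u(t,d_u(t))\big\},\qquad \nu=\sum_{u=1}^U\nu_u .$$

**Lemma A.1.** We have $\mathbb P(\nu>0)\le\varepsilon\,r(N)/I$ and $\mathbb E\nu\le1$.

*Proof.* Fix $u$ and a value $d\ge1$ taken by $d_u$. Let $t$ be the first size with $d_u(t)=d$. Adding rows cannot lower the rank, so among the sizes sharing this value, the nullity is largest at $t$.

Let $\kappa$ be the number of nonzero vectors in the kernel of $G_u(t,d)$. Given their number, the rows are independent and uniform. Hence $\mathbb E[\kappa\,|\,n_u(t)]\le2^{d-n_u(t)}$. Put $s=\varepsilon/\log2<1$. Jensen's inequality and the binomial moment generating function give

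$$\mathbb E\kappa^s\le\mathbb E\,e^{\varepsilon(d-n_u(t))}\le\exp\big(\varepsilon d-tp_u(\varepsilon-\varepsilon^2/2)\big)\le e^{-\ell-\varepsilon^2tp_u/2}\le e^{-\ell-\varepsilon^2d/2}.$$

The last two steps use $d\le c\,t\,p_u-\ell/\varepsilon$. Summing over $d\ge1$ and over $u$ gives at most

$$2Ue^{-\ell}/\varepsilon^2=\varepsilon\,r(N)/I.$$

If the nullity is $h$, then $\kappa=2^h-1$. Therefore $\mathbf 1\{h>0\}\le\kappa^s$, and

$$\varepsilon h\le e^{\varepsilon h}-1=(1+\kappa)^s-1\le\kappa^s.$$

Both claims follow, since $r(N)\le I$. ∎

**Lemma A.2.** Every pair $(P_\theta,A_\theta)$ follows $g$ in mean and with confidence $1-\varepsilon$.

*Proof.* On a sample from $P_\theta$, the vector $\theta_u$ solves the system for layer $u$. The classifier therefore never predicts a wrong label with probability one. Its gain is $\log 2$ times the total mass of the layers it has solved, and in particular is nonnegative.

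If $\nu=0$, every active layer is solved at every size $t\le N$. By (3), the gain is then at least $I-c\,r(t)\ge g(t)$. By Lemma A.1, this event has probability at least $1-\varepsilon$. The same lemma bounds the expected excess loss by

$$c\,r(t)+I\,\mathbb P(\nu>0)\le c\,r(t)+\varepsilon\,r(N)\le r(t).\qquad∎$$

**What a run reveals.** Fix a valid procedure. Under $\mathbb P$, the parameter $\theta$ is uniform, the learner is $A_\theta$, and the data come from $P_\theta$. Define $\mathbb P_0$ in the same way, but with data from $P_{\mathrm{null}}$. Validity for each $A_\theta$ gives $\mathbb E_0[E]\le1$.

For a completed run, let $t_u$ be the smallest size in $\mathcal T$ at which layer $u$ is active. Set $t_u=N$ if there is none. Put

$$k_u=d_u(t_u),\qquad K=\sum_{u=1}^U\big(n_u(\tau)-\operatorname{rank}G_u(\tau,k_u)\big).$$

**Lemma A.3.** We have $\mathbb E[E\,2^{-K}]\le1$.

*Proof.* Condition on the seed and on $X_1,\dots,X_N$. These have the same law under $\mathbb P$ and $\mathbb P_0$, and they are independent of $\theta$. The run is now a function of $\theta$ and of the label vector $y\in\{0,1\}^N$.

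Define the *cell* of $(\theta,y)$ as the set of all $(\theta',y')$ such that

$$y'_n=y_n\ \text{ for }n\le\tau,\qquad \theta'_{u,i}=\theta_{u,i}\ \text{ for all }u\text{ and all }i>k_u,$$

where $\tau$ and the $k_u$ come from the run on $(\theta,y)$.

Consider a call of size $t$ in that run. Whatever points are submitted, the answer uses $\theta_u$ only if layer $u$ is active at size $t$. In that case it uses only the coordinates beyond $d_u(t)\ge k_u$. The run also reads only the first $\tau$ labels. By induction on its steps, the run is the same at every point of the cell.

It follows that each point of a cell generates that same cell. The cells therefore partition the space of pairs $(\theta,y)$, and $E$, $\tau$, $(k_u)$ and $K$ are constant on each.

Fix a cell, and let $q=2^{-\sum_u(d_u(N)-k_u)}$ be the probability of its prescribed coordinates of $\theta$. Under $\mathbb P_0$, the cell has probability $q\,2^{-\tau}$.

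Under $\mathbb P$, condition on those coordinates. The labels of the layer-$u$ points among the first $\tau$ observations are then uniform on an affine space of dimension $\operatorname{rank}G_u(\tau,k_u)$. They are independent across layers, and the labels in layer $0$ are fair. The cell thus has probability either zero or

$$q\,2^{-n_0(\tau)-\sum_{u\ge1}\operatorname{rank}G_u(\tau,k_u)}=2^K\,q\,2^{-\tau}.$$

Multiply by $E\,2^{-K}$, sum over cells, and average over the seed and features. This gives $\mathbb E[E\,2^{-K}]\le\mathbb E_0[E]\le1$. ∎

**From ranks to the staircase.** Let $t'_u=\min(t_u,\tau)$. The matrix $G_u(t'_u,d_u(t'_u))$ is a submatrix of $G_u(\tau,k_u)$. Hence

$$\operatorname{rank}G_u(\tau,k_u)\ \ge\ d_u(t'_u)-\nu_u\ \ge\ c\,p_ut'_u-\ell/\varepsilon-1-\nu_u .$$

Suppose $m<\tau$ and $u>j(\lfloor m\rfloor_{\mathcal T})$. Then layer $u$ is inactive at every size in $\mathcal T$ up to $m$, so $t_u>m$. By (3),

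$$(\log2)\sum_{u\ge1}p_ut'_u=\sum_{m=0}^{\tau-1}(\log2)\sum_{u\ge1}p_u\mathbf 1\{t_u>m\}\ \ge\ c^2D(\mathcal T,\tau).$$

Since $c^3\ge1-3\varepsilon$, every run satisfies

$$K\log2\ \le\ n_*(\tau)\log2-(1-3\varepsilon)D(\mathcal T,\tau)+\Delta_0+\nu\log2 . \tag{5}$$

**Proof of (1).** Lemma A.3 and Jensen's inequality give $\mathbb E\log E\le(\log2)\,\mathbb EK$, where the left side may be $-\infty$.

The variable $\tau$ is a bounded stopping time for the filtration generated by $\theta$, the seed and the observations. Wald's identity gives $(\log2)\,\mathbb E\,n_*(\tau)=I\,\mathbb E\tau$.

Take expectations in (5). Lemma A.1 gives $\mathbb E\nu\le1$, and (4) gives $\Delta_0+\log2\le\Delta$. This proves (1).

**Proof of (2).** Because $e^\varepsilon-1\le\varepsilon+\varepsilon^2$, the process

$$\exp\big(\varepsilon n_*(n)-n(1-p_0)(\varepsilon+\varepsilon^2)\big)$$

is a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $1/\varepsilon$ with probability at most $\varepsilon$. Outside that event,

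$$n_*(\tau)\log2\le(1+\varepsilon)\tau I+\varepsilon^{-1}\log(1/\varepsilon).$$

By Lemma A.1, $\nu=0$ with probability at least $1-\varepsilon$. By Lemma A.3 and Markov's inequality, $\log E\le K\log2+\log(1/\varepsilon)$ with probability at least $1-\varepsilon$.

On the intersection of these three events, (5) and $D(\mathcal T,\tau)\le\tau I$ give

$$\log E\le R(\mathcal T,\tau)+4\varepsilon\tau I+\Delta_0+(1+\varepsilon^{-1})\log(1/\varepsilon).$$

The last term is at most $\Lambda/\varepsilon^2$, so (4) completes the proof. ∎

**Proof of Corollary 3.2.** The upper bound is Proposition 2.2. For the lower bound, apply (1) with $\tau=N$ and bound the maximum over $\theta$ from below by the average. Under the limiting assumption, $\Delta=o(D^*)$ for each fixed $\varepsilon$. Letting $\varepsilon\downarrow0$ gives the limit. ∎

### A.2 Proof of Theorem 3.4

**Lemma A.4.** Let $0<\varepsilon\le1/4$, and suppose $(P,A)$ follows $g$ with confidence $1-\varepsilon$. Let $\tilde E$ be the version of $E_{\mathcal T,N}$ with mixing weight $\varepsilon$. With probability at least $1-2\varepsilon$,

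$$\log\tilde E\ \ge\ (1-\varepsilon)R(\mathcal T,N)-(2/\varepsilon)\log(1/\varepsilon).$$

*Proof.* Put $s=\varepsilon/2$ and $\tilde z=\varepsilon+(1-\varepsilon)z$. We first show that

$$\tilde z^{-s}\le1-s(1-\varepsilon)\log z\qquad(0<z\le2). \tag{6}$$

The function $\phi(z)=\tilde z^{1+s}-z$ is convex and vanishes at $1$. Also $\phi(2)\le0$, because $(2-\varepsilon)^{1+s}\le2e^{-s}2^s\le2$. Thus $\phi\ge0$ on $(0,1]$ and $\phi\le0$ on $[1,2]$. The right side of (6) minus the left side vanishes at $1$, and its derivative has the sign of $-\phi$. This proves (6).

Let $z_m$ be the factor of $E_{\mathcal T,N}$ indexed by $m$. Let $\gamma_m$ be the gain of the classifier used in it, and let $g_m=g(\lfloor m\rfloor_{\mathcal T})$. The event $\{\gamma_m\ge g_m\}$ is determined by $Z^m$. On this event, (6) gives

$$\mathbb E[\tilde z_m^{-s}\,|\,Z^m]\le e^{-s(1-\varepsilon)g_m}.$$

Therefore

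$$\mathbb E\prod_{m<N}\Big(\tilde z_m^{-s}\,e^{s(1-\varepsilon)g_m}\,\mathbf 1\{\gamma_m\ge g_m\}\Big)\le1 .$$

The product is at most $1/\varepsilon$ with probability at least $1-\varepsilon$. All the indicators equal one with probability at least $1-\varepsilon$. Taking logarithms on the intersection proves the lemma. ∎

Write $\lambda=\log(1/\alpha)$. The summands of $R(\mathcal T,n)$ are nondecreasing, so $R_B(n)/n$ is nondecreasing. Since $g$ is not identically zero, $n_B$ is finite. Since $g\le1/3$, we have $n_B\ge\lfloor3\lambda\rfloor$.

*Part 1.* Mixing preserves the conditional mean of each factor under the null, so the test has level $\alpha$. For $\lambda$ large in terms of $\delta$,

$$R_B(N)\ge\frac N{n_B+1}\,\lambda\ge(1+\delta/2)\lambda .$$

Apply Lemma A.4 to a maximizing schedule. Because $(1-\varepsilon)(1+\delta/2)>1$, its lower bound exceeds $\lambda$ once $\lambda$ is large in terms of $\delta$. The power is then at least $1-2\varepsilon\ge1-\delta$.

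*Part 2.* Monotonicity of $R_B(n)/n$ gives $R_B(N)\le(1-\delta)\lambda$. The schedule $\{N\}$ shows that $(n_B-N)g(N)\le R_B(n_B)\le\lambda$, so $Ng(N)\le\lambda/\delta$.

Choose $I=\max\{2g(N),1/(2N)\}<\log2$. Then $r(N)\ge I/2$ and $NI\le2\lambda/\delta+1/2$. By (2), with probability at least $1-3\varepsilon$,

$$\log E\le(1-\delta)\lambda+4\varepsilon NI+\Delta\le(1-\delta/2)\lambda+2\varepsilon+3\varepsilon^{-2}\log^2(2e/\varepsilon).$$

The right side is below $\lambda$ once $\lambda$ is large in terms of $\delta$. Take $E=\mathbf 1\{\text{reject}\}/\alpha$. The power averaged over $\theta$ is then at most $3\varepsilon\le\delta$. ∎

### A.3 Proof of Corollary 4.1

List the training sizes in $[1,N)$ as $t_1\le\dots\le t_B$, padding with copies of $N$ if needed, and set $t_{B+1}=N$. Put $x_0=t_1$ and $x_j=t_{j+1}t_j^{-a}$ for $1\le j\le B$. Then

$$\frac{D(\mathcal T,N)}I=\sum_{j=0}^Bx_j-\sum_{j=1}^Bt_j^{1-a},\qquad \prod_{j=0}^Bx_j^{w_j}=N^{1/W}.$$

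Let $F=N^{1/W}\prod_jw_j^{-w_j}$. The weighted AM–GM inequality gives $\sum_jx_j\ge F$. Also $D(\mathcal T,N)\ge Ix_j$ for every $j$: the first $t_1$ summands equal $I$, and the first $t_{j+1}$ summands are each at least $r(t_j)$. Thus

$$D^*/I\ \ge\ \max\{F-BN^{1-a},\ N^{1/W}\}.$$

For an upper bound, take $t_1=\lceil w_0F\rceil$ and $t_{j+1}=\lceil w_jFt_j^a\rceil$. Without rounding, this recursion ends at $N$, so $t_{B+1}\ge N$. Every $m\in[t_1,N)$ therefore lies in some interval $[t_j,t_{j+1})$. The schedule $\{t_1,\dots,t_B\}$ gives

$$D^*/I\le t_1+\sum_{j=1}^Bt_{j+1}t_j^{-a}\le F+B+1 .$$

For fixed $B$ we have $1/W>1-a$, so $D^*=(1+o(1))IF$. Corollary 3.2 applies because $\log(I/r(N))=a\log N$. This proves the first claim.

For $a<1$, the factor $\prod_jw_j^{-w_j}$ is bounded uniformly in $B$, and

$$N^{1/W}=N^{1-a}\exp\Big(\frac{(1-a)a^{B+1}\log N}{1-a^{B+1}}\Big).$$

The two bounds on $D^*$, together with its monotonicity in $B$, show that $D^*=O(N^{1-a})$ exactly when $a^B\log N=O(1)$. Since $D^*\ge IN^{1-a}$ for every $B$, Corollary 3.2 transfers this to the minimax regret. ∎

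### A.4 Proof of Theorem 4.2

*Part 1.* Include $\omega$ in the initial $\sigma$-field. The martingale property then follows from Proposition 2.2.

The unrounded grid points have intensity $b\,dt/t$ on $[1,\infty)$. Those below $N$ have expected number $b\log N$ and expected sum $b(N-1)$. This proves both cost bounds.

For an integer $t\ge1$, let $t^+$ be the smallest element of $\mathcal T_b$ that is at least $t$. The first unrounded grid point at or above $t$ has the law of $te^{\omega/b}$, and its floor is at least $t$. Hence $\mathbb E\,t^+\le\rho(b)t$.

For $0<h<I$, let $t_h=\min\{t\le N:r(t)\le h\}$, with $t_h=N$ if there is no such $t$. For $m<N$, we have $r(\lfloor m\rfloor_{\mathcal T_b})>h$ exactly when $m<t_h^+$. Integrating over $h$ gives

$$\mathbb E\,D(\mathcal T_b,N)=\int_0^I\mathbb E\min(N,t_h^+)\,dh\le\rho(b)\int_0^It_h\,dh=\rho(b)D_\infty(N).$$

Proposition 2.2 turns this into the regret bound.

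*Part 2.* Let $t_0=\lceil\log^2N\rceil$ and $r(t)=I\min\{1,t_0/t\}$ for $t\ge1$. Then $D_\infty(N)=(1+o(1))It_0\log N$.

Let $t_1<\dots<t_B$ be the elements of $\mathcal T$ in $(t_0,N)$, and set $t_{B+1}=N$. By AM–GM,

$$D(\mathcal T,N)\ge It_0\sum_{j=0}^B\Big(\frac{t_{j+1}}{t_j}-1\Big)\ge It_0(B+1)\Big((N/t_0)^{1/(B+1)}-1\Big).$$

The right side is convex and decreasing in $B$, and $\mathbb EB\le b\log N$. Jensen's inequality gives

$$\mathbb E\,D(\mathcal T,N)\ge(\rho(b)-o(1))\,It_0\log N .$$

For fixed $\varepsilon$, we have $\Delta=O(\log^2N)=o(D_\infty(N))$. Apply (1), let $N\to\infty$, and then let $\varepsilon\downarrow0$.

*Part 3.* For $1\le t\le N$, take

$$r(t)=I\min\Big\{1,\frac{\log((N+1)/t)}{\log N}\Big\},$$

and keep $r$ constant beyond $N$. Then $D_\infty(N)\le I+I(N+1)/\log N$, and $\Delta=O(\log^2N)$ for fixed $\varepsilon$.

Let $t_1<\dots<t_B$ be the elements of $\mathcal T$ in $(1,N)$. Put $t_0=1$, $t_{B+1}=N$ and $C=\sum_{j=1}^Bt_j$. We have $r(t)\ge I\log(N/t)/\log N$. Summation by parts and the log-sum inequality give

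$$D(\mathcal T,N)\ge\frac I{\log N}\sum_{j=1}^{B+1}t_j\log\frac{t_j}{t_{j-1}}\ge\frac I{\log N}\,(C+N)\log\frac{C+N}{C+1}.$$

The right side is convex and decreasing in $C$, and $\mathbb EC\le bN$. Therefore

$$\mathbb E\,D(\mathcal T,N)\ge\big((b+1)\log(1+1/b)-o(1)\big)\frac{IN}{\log N}.$$

Apply (1) and take limits as in Part 2. ∎
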